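\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inter}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Obstacles with a thin singular set]{Obstacles for which the distance function\\ is singular only along a curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Euclidean distance from a point target in $\R^n$, $n\ge3$, around a compact connected obstacle with $C^2$ boundary and connected complement. Its singularities are known to propagate along curves. We ask when they do no more than that, that is, when the singular set off the obstacle has zero two-dimensional measure. We prove that only a ball has this property for all targets on an enclosing sphere. For a strictly convex obstacle, such a singular set is a single $C^1$ curve, and two different curves of this kind either go to infinity in opposite directions or force an open piece of the boundary to lie on an ellipsoid. For a convex obstacle with analytic boundary, the number of these curves, as the target varies, is $0$, $2$, $4$ or infinite. It is infinite exactly for balls. It equals $4$ exactly for the ellipsoids with semiaxes $\alpha_1>\beta=\dots=\beta>\alpha_n$, and the curves are then arcs of the focal hyperbola.
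\end{abstract}

\subjclass[2020]{49J52, 26B25, 52A20, 53C22}
\keywords{distance function, obstacle, singular set, support cone, ellipsoid, focal hyperbola}

\maketitle

\section{Introduction and statement of the results}

An obstacle forces the distance from a point to have singularities. Albano, Basco and Cannarsa \cite{ABC} proved that, behind a convex obstacle, the singular set contains a curve going from the boundary to infinity. Behind a ball, this curve is a half-line and there are no other singularities. This paper answers two questions:
\begin{itemize}
\item for which obstacles is the singular set one-dimensional for every target?
\item how many one-dimensional singular sets can an analytic convex obstacle produce, and what do they reveal about its shape?
\end{itemize}
Throughout, $n\ge3$ and the obstacle $\cO$ satisfies the assumption of \cite{ABC}:

\medskip
\noindent
(O) $\cO\subset\R^n$ is a compact connected domain with $C^2$ boundary, and its complement is connected.
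\medskip

Let $X=\overline{\R^n\setminus\cO}$, and let $d(x,y)$ be the least Euclidean length of a path in $X$ from $x$ to $y$. Given a target $k\notin\cO$, write $d_k=d(k,\cdot)$. The set $D^*d_k(x)$ of reachable gradients consists of the limits of $Dd_k(x_j)$, where $x_j\notin\cO$ are points of differentiability tending to $x$. The singular set is
$$
\Sigma_k=\{x\in X\setminus\{k\}\ |\ D^*d_k(x)\text{ is not a singleton}\}.
$$
We call the target $k$ \emph{thin} if
$$
\cH^2(\Sigma_k\setminus\cO)=0,
$$
where $\cH^2$ is the two-dimensional Hausdorff measure. In the plane every target would be thin, which is why we take $n\ge3$. Our first result needs no convexity.

\begin{theorem}[Characterization of the ball]\label{t:ball}
Under Assumption (O), the set of thin targets is closed in $\R^n\setminus\cO$. If it contains the boundary of an open ball $B\supset\cO$, then $\cO$ is a ball. Hence, for every obstacle other than a ball, $\cH^2(\Sigma_k\setminus\cO)>0$ for a nonempty open set of targets $k$.
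\end{theorem}

To describe a single thin target we need some terminology. Let $\Sp$ be the unit sphere of $\R^n$. A point $x$ outside a convex body $\cK$ is \emph{round} if the cone generated by $x-\cK$ is circular, that is, equal to
$$
\{p\in\R^n\ |\ \ip{p}{e(x)}\ge|p|\cos\theta(x)\}
$$
for some $e(x)\in\Sp$ and $\theta(x)\in\,]0,\pi/2[$. A \emph{focal curve} of a strictly convex obstacle $\cO$ is an unbounded $C^1$ arc $c:[0,\infty[\,\to\R^n$ such that
$$
c(0)\in\partial\cO,\qquad c(s)\text{ is round and }\dot c(s)=e(c(s))\quad\forall s>0.
$$
Thus an observer travelling along $c$ and looking straight back always sees the obstacle as a disc centered on the line of sight. We identify $c$ with its image. By Lemma \ref{l:axial} below, $c$ has an asymptotic direction $\omega_c=\lim_{s\to\infty}c(s)/|c(s)|$. We set
$$
H_c=\{\xi\in\Sp\ |\ \ip{\xi}{\omega_c}>0\},
$$
and we call two focal curves \emph{opposite} if their asymptotic directions are opposite.

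\begin{theorem}[Thin singular sets]\label{t:structure}
Under Assumption (O), let $\cO$ be strictly convex.

(i) A target $k$ is thin if and only if $\Sigma_k$ is a focal curve.

(ii) If $c_+$ and $c_-$ are opposite focal curves, then $\Sigma_k=c_+$ for every $k\in c_-\setminus\cO$.
\end{theorem}

The two exterior half-lines of the axis of a body of revolution are opposite focal curves. Another example is given by the ellipsoids which, in suitable Cartesian coordinates, have the form
\begin{equation}\label{eq:E}
\frac{x_1^2}{\alpha_1^2}+\frac{x_2^2+\dots+x_{n-1}^2}{\beta^2}+\frac{x_n^2}{\alpha_n^2}\le1,\qquad \alpha_1>\beta>\alpha_n>0.
\end{equation}
For $n=3$ these are all the ellipsoids with three different axes. The \emph{focal hyperbola} of \eqref{eq:E} is the curve
\begin{equation}\label{eq:hyp}
\frac{x_1^2}{\alpha_1^2-\beta^2}-\frac{x_n^2}{\beta^2-\alpha_n^2}=1,\qquad x_2=\dots=x_{n-1}=0.
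\end{equation}
Its four arcs outside the ellipsoid are focal curves (Lemma \ref{l:ellipsoid}). The next result shows that a non-opposite pair of focal curves always comes from this example or from a ball.

\begin{theorem}[Two curves]\label{t:two}
Under Assumption (O), let $\cO$ be strictly convex, and let $a\ne b$ be focal curves which are not opposite. Then $a$ and $b$ do not meet outside $\cO$, and there is a body $E$, either a ball or an ellipsoid \eqref{eq:E}, such that
\begin{itemize}
\item[$(i)$] $\cO$ and $E$ have the same support function on $H_a\cap H_b$, so that $\partial\cO$ and $\partial E$ share an open piece;
\item[$(ii)$] off a bounded set, $a$ and $b$ lie on half-lines from the center of $E$ in the first case, and on the focal hyperbola of $E$ in the second.
\end{itemize}
If, in addition, both $a$ and $b$ have an opposite focal curve and $\omega_a\neq\omega_b$, then $\cO=E$.
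\end{theorem}

For analytic obstacles this leads to an exact count, which is our main result.

\begin{theorem}[Analytic convex obstacles]\label{t:analytic}
Under Assumption (O), let $\cO$ be convex with real analytic boundary. Then the thin targets are precisely the points off $\cO$ which lie on a focal curve. Each focal curve has a unique opposite one, which is the singular set of all the targets on the first. The number of focal curves is
$$
0,\quad 2,\quad 4\quad\text{or}\quad\infty.
$$
It is $4$ if and only if $\cO$ is an ellipsoid \eqref{eq:E}, and the curves are then the exterior arcs of \eqref{eq:hyp}. It is infinite if and only if $\cO$ is a ball.
\end{theorem}

So, for an analytic convex obstacle, three thin targets with different singular sets force an ellipsoid, and five force a ball. The remaining cases occur as well, and analyticity cannot be dropped.

\begin{proposition}\label{p:examples}
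In every dimension $n\ge3$ there exist
\begin{itemize}
\item[$(i)$] an analytic convex obstacle with no thin target;
\item[$(ii)$] an analytic convex obstacle with exactly two focal curves, both arcs of a twisted cubic;
\item[$(iii)$] a strictly convex $C^\infty$ obstacle which is not an ellipsoid and has three thin targets with different singular sets.
\end{itemize}
\end{proposition}

These examples are constructed in the appendix.

\begin{remark}
The closest earlier works are \cite{ABC} and its sequel \cite{ACS}. The latter shows, for nonconvex obstacles and Riemannian metrics, that all high level sets of the distance contain singular points and that every singular point off the obstacle starts a Lipschitz singular arc. In both papers the lower bound obtained for the singular set is an arc. Theorems \ref{t:ball} and \ref{t:analytic} improve it to positive area, apart from the exceptions they describe. A criterion for propagation along sets of higher dimension, in terms of the normal cones to the superdifferential, is given in \cite{AC}. Lemma \ref{l:flat} below is a variant of it and uses the same penalization technique.
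\end{remark}

\begin{remark}
It is classical that an ellipsoid in $\R^3$ looks circular from its focal hyperbola, and that the geodesics from an umbilic reconverge at the opposite one. See \cite{HCV}, and \cite{St} for the related string constructions of Staude. Theorem \ref{t:two} is a converse of the first fact. Matsuura \cite{Ma} proved that a convex body in $\R^3$ is a ball if all points of an enclosing convex surface are round; the last step in the proof of Theorem \ref{t:ball} is an easy version of his result. The equation behind Theorem \ref{t:two} is related to the theorem of Graf and Sauer \cite{GS} on hexagonal webs of lines, but we solve it directly. In optics, the singular half-line behind a ball is the axial caustic of the diffracted rays, on which the Poisson--Arago spot is observed.
\end{remark}

We do not know whether Theorem \ref{t:analytic} has a counterpart for nonconvex obstacles.

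\section{Proofs}

\subsection{Preliminaries on the distance function}

We write $\nu$ for the outward unit normal to $\cO$, $B_r$ for the open ball of radius $r$ about the origin, and $D^+$ for the superdifferential. A \emph{round sphere} is the intersection of $\Sp$ with a hyperplane meeting $B_1$, and a \emph{cap} is one of the two open regions of $\Sp$ which it bounds. Length minimizers are parametrized by arc length. We use the following known facts.

\begin{itemize}
\item[(P1)] Minimizers are $C^1$, are straight off $\cO$, and are tangent to $\partial\cO$ at each contact point other than their endpoints \cite[Section 2.2]{ABC}.
\item[(P2)] For $x\in X\setminus\{k\}$, $D^*d_k(x)$ is the set of final velocities of the minimizers from $k$ to $x$. Interior points of these minimizers do not belong to $\Sigma_k$ \cite[Lemma 2.1]{ABC}. By its definition, $D^*d_k$ has a closed graph.
\item[(P3)] Off $\cO\cup\{k\}$ the function $d_k$ is locally semiconcave, $D^+d_k=\co D^*d_k$, and the derivative of $d_k$ at $x$ in a direction $v$ is $\min_{p\in D^*d_k(x)}\ip pv$ \cite[Theorem 3.3.6]{CS}. The set where $\dim D^+d_k\ge n-1$ has $\sigma$-finite $\cH^1$ measure \cite{AAC}.
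\item[(P4)] If $\cO$ is convex, each $x_0\in\Sigma_k\setminus\cO$ starts a unique solution $x:[0,\infty[\,\to\R^n$ of $\dot x\in D^+d_k(x)$, which we call its \emph{orbit}. The orbit is unbounded, stays in $\Sigma_k\setminus\cO$, and its right derivative is the element of least norm of $D^+d_k(x(t))$ \cite[Theorem 1.3(ii) and its proof]{ABC}.
\item[(P5)] If $\cO$ is convex, then $\Sigma_k\cap\partial\cO$ is nonempty and lies in the closure of $\Sigma_k\setminus\cO$ \cite[Theorems 1.4--1.6]{ABC}.
\end{itemize}

Here is a device for producing singular points. Fix a point outside $\cO\cup\{k\}$, take it as the origin, and let $r>0$ be such that $B_{3r}$ misses $\cO\cup\{k\}$. On $\overline B_r$ we have $d_k(y)=\min_{|z|=2r}\{d_k(z)+|y-z|\}$, so $d_k(y)-|y|^2/(2r)$ is concave there. Hence the maximum
\begin{equation}\label{eq:Phi}
\Phi_k(p)=\max_{|y|\le r}\Big\{d_k(y)-d_k(0)-\frac{|y|^2}{r}-\ip py\Big\}
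\end{equation}
is attained at a unique point $y_k(p)$. The same $r$ works for nearby targets, and $\Phi_k(p)$, $y_k(p)$ are continuous in $(k,p)$. The function $\Phi_k$ is $C^1$ with $D\Phi_k=-y_k$. It is nonnegative and its zero set is $D^+d_k(0)$. In particular, $k\mapsto D^+d_k(0)$ has a closed graph. If $|y_k(p)|<r$, then $p+2y_k(p)/r\in D^+d_k(y_k(p))$. Since gradients of $d_k$ are unit vectors,
\begin{equation}\label{eq:sing}
|p|+\frac2r|y_k(p)|<1\quad\Longrightarrow\quad y_k(p)\in\Sigma_k\setminus\cO .
\end{equation}

\begin{lemma}\label{l:flat}
Let $k\notin\cO$ be a limit of thin targets, let $x\in\Sigma_k\setminus\cO$, and let $w\in\Sp\setminus D^*d_k(x)$. Then $w$ lies in an open half-space which is disjoint from $D^+d_k(x)$ and whose boundary cuts $\Sp$ along a round sphere contained in $D^*d_k(x)$.
\end{lemma}

\begin{proof}
Take $x=0$ and set $Z=D^+d_k(0)$. Then $Z\cap\Sp=D^*d_k(0)$ and $Z\cap B_1\ne\emptyset$. We claim that no section of $Z$ by a two-dimensional affine plane has an extreme point in $B_1$.

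Suppose that one does. Exposed points being dense among extreme points, there are a two-dimensional subspace $P$, a point $q\in Z\cap B_1$ and a vector $v\in P$ such that $\ip v{p-q}>0$ for all $p\in Z\cap(q+P)$ different from $q$. Let $\Delta\subset q+P$ be a closed disc about $q$ on which the inequality in \eqref{eq:sing} holds. By compactness, for a small $\eps>0$ the function $\Phi_k(p)+\eps\ip v{p-q}$ is positive on the circle $\partial\Delta$, while it vanishes at $q$. Choose a thin target $k'$ close to $k$. For every $v'\in P$ close to $\eps v$, the minimum of $\Phi_{k'}+\ip{v'}{\cdot}$ on $\Delta$ is attained at a point $p\notin\partial\Delta$. Then the orthogonal projection of $y_{k'}(p)$ onto $P$ is $v'$, and $y_{k'}(p)$ is singular by \eqref{eq:sing}. So the projection of $\Sigma_{k'}\setminus\cO$ contains a disc, which is impossible for a thin target. The claim follows.

Let now $\Pi$ be a hyperplane supporting $Z$ at a point of $B_1$. Then
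\begin{equation}\label{eq:face}
\Pi\cap\overline B_1\subset Z .
\end{equation}
Otherwise, some $q\in B_1$ lies on the boundary of $Z\cap\Pi$ relative to $\Pi$. Let $\Pi'\subset\Pi$ be an $(n-2)$-plane supporting $Z\cap\Pi$ at $q$. Then $q$ is an extreme point of the section of $Z$ by the two-dimensional plane through $q$ orthogonal to $\Pi'$, against the claim.

If $Z$ has empty interior, apply \eqref{eq:face} to a hyperplane containing $Z$. Otherwise, join $w$ to an interior point of $Z$ by a segment, and apply \eqref{eq:face} to a hyperplane supporting $Z$ at the point where the segment crosses $\partial Z$.
\end{proof}

\subsection{Preliminaries on support cones}

Let $\cK$ be a convex body with support function $h$. For $x\notin\cK$ set
$$
N(x)=\{\xi\in\Sp\ |\ \ip x\xi>h(\xi)\},\qquad L(x)=\{\xi\in\Sp\ |\ \ip x\xi=h(\xi)\}.
$$
The set $\overline{N(x)}=N(x)\cup L(x)$ is the trace on $\Sp$ of the cone dual to the one generated by $x-\cK$. Thus $L(x)$ is a topological $(n-2)$-sphere, and $x$ is round if and only if $L(x)$ is a round sphere. For a round point we put $A(x)=e(x)/\sin\theta(x)$, so that
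$$
N(x)=\{\xi\in\Sp\ |\ \ip{A(x)}\xi>1\},\qquad L(x)=\{\xi\in\Sp\ |\ \ip{A(x)}\xi=1\}.
$$
Round points form a closed subset of $\R^n\setminus\cK$, on which $A$ is continuous. Since $L(x)$ spans $\R^n$, it determines $x$, and so $A$ is injective. If $B_r\subset\cK\subset B_R$, then
\begin{equation}\label{eq:size}
|x|/R\le|A(x)|\le|x|/r .
\end{equation}

We say that two round points $x,x'$ \emph{cross} if $\ip{A(x')}\cdot-1$ takes both signs on $L(x)$. Equivalently, $A(x)$ and $A(x')$ are linearly independent and the $(n-2)$-plane $\{\xi\ |\ \ip{A(x)}\xi=\ip{A(x')}\xi=1\}$ meets $B_1$. This condition is symmetric and open.

\begin{lemma}\label{l:cross}
If $x$ and $x'$ cross, then $A(x)-A(x')=\lambda(x-x')$ for some $\lambda\ne0$.
\end{lemma}

\begin{proof}
The $(n-2)$-plane above is the affine hull of $L(x)\cap L(x')$, and it misses the origin. Hence $L(x)\cap L(x')$ spans the hyperplane orthogonal to $A(x)-A(x')$. On this set $\ip x\xi=h(\xi)=\ip{x'}\xi$, so $x-x'\neq0$ is orthogonal to the same hyperplane.
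\end{proof}

For the rest of this subsection $\cK=\cO$ is strictly convex, so that $\nu:\partial\cO\to\Sp$ is a homeomorphism. For $x\notin\cO$, define the contour, the tangent directions and the shadow of $x$ by
\begin{gather*}
K(x)=\nu^{-1}(L(x)),\qquad T(x)=\Big\{\frac{x-y}{|x-y|}\ \Big|\ y\in K(x)\Big\},\\
S(x)=\{z\in X\ |\ [x,z]\cap\inter\cO\ne\emptyset\}.
\end{gather*}
The set $T(x)$ is a topological $(n-2)$-sphere. By invariance of domain, if $T(x)$ contains or is contained in a round sphere, then the two coincide and $x$ is round. The same holds for $L(x)$. By separation, for $z\notin\cO$,
\begin{equation}\label{eq:shadow}
z\in S(x)\quad\Longleftrightarrow\quad\overline{N(x)}\cap\overline{N(z)}=\emptyset .
\end{equation}
Moreover, (P1) and (P2) give
\begin{equation}\label{eq:DT}
\Sigma_k\subset S(k),\qquad D^*d_k(x)\subset T(x)\quad\forall x\in S(k)\setminus\cO .
\end{equation}

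\begin{lemma}\label{l:axial}
Let $c$ be a $C^1$ arc of round points, defined on an interval and unbounded towards its right end, such that $\dot c$ is everywhere a positive multiple of $e(c)$. Then
\begin{itemize}
\item[$(i)$] $\overline{N(c(s'))}\subset N(c(s))$ for $s'<s$;
\item[$(ii)$] at the right end $|c|\to\infty$ and $c/|c|$ has a limit $\omega$, and the union of the caps $N(c(s))$ is the open hemisphere centered at $\omega$;
\item[$(iii)$] if $c$ tends to $u\in\partial\cO$ at the left end, then the caps shrink to $\nu(u)$ there, and $c\cup\{u\}$ is a focal curve.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $\xi$, the function $\ip{c(s)}\xi-h(\xi)$ has positive derivative wherever it is nonnegative. This gives (i), and shows that $\theta$ decreases along $c$. By \eqref{eq:size}, $\theta\to0$ and $|c|\to\infty$. Nested caps whose radii tend to $\pi/2$ exhaust a hemisphere, and their centers $e(c)$ converge to its center $\omega$. With the origin in $\cO$, the angle between $c$ and $e(c)$ is at most $\theta$, and (ii) follows. In (iii), any limit $\xi$ of points of the caps satisfies $\ip u\xi\ge h(\xi)$, so $\xi=\nu(u)$. In particular the unit tangent $e(c)$ tends to $\nu(u)$. Hence the arc has finite length near $u$ and is $C^1$ up to $u$ when parametrized by arc length.
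\end{proof}

For a focal curve $c$ with $u=c(0)$, let
$$
\tau_c(\xi)=\inf\{s>0\ |\ \xi\in N(c(s))\}.
$$
By Lemma \ref{l:axial}, $\tau_c:\Sp\to[0,\infty]$ is continuous, is finite exactly on $H_c$, and vanishes only at $\nu(u)$. For $0<s<\infty$ we have $\{\tau_c<s\}=N(c(s))$ and $\{\tau_c=s\}=L(c(s))$.

\begin{lemma}\label{l:string}
Let $c$ be a focal curve, $\delta=d(c(0),\cdot)$, and $\ell(s)=\int_0^s\cos\theta(c(t))\,dt$. Let $s>0$.

(i) We have $d(c(s),z)=\ell(s)+\delta(z)$ for all $z\in\overline{S(c(s))}$. This set contains every $z\in\partial\cO$ with $\nu(z)\notin N(c(s))$.

(ii) If $y\in K(c(s))$ and $p=(y-c(s))/|y-c(s)|$, there is a unit speed $C^1$ curve $\eta$ in $\partial\cO$ with $\eta(0)=y$, $\dot\eta(0)=p$, and $\delta(\eta(t))\ge\delta(y)+t+o(t)$ as $t\to0^+$.
\end{lemma}

\begin{proof}
Let $z\in S(c(s))\setminus\cO$. By \eqref{eq:shadow} and Lemma \ref{l:axial}(i), $c(t)\in S(z)$ for $0<t\le s$. By \eqref{eq:DT} and (P3), the Lipschitz function $d_z(c(t))$ has right derivative $\cos\theta(c(t))$. Integration gives the identity in (i), which extends to $\overline{S(c(s))}$ by continuity.

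If $z\in\partial\cO$ and $\nu(z)\notin\overline{N(c(s))}$, then $z\in S(c(s))$. If $y\in K(c(s))$, let $\eta$ be the normal section of $\partial\cO$ at $y$ in the direction $p$. By strict convexity, for small $t>0$ the segment $[c(s),\eta(t)]$ passes through a point $y-\eps\nu(y)\in\inter\cO$. So $\eta(t)\in S(c(s))$, which completes (i). Finally,
$$
\delta(\eta(t))-\delta(y)\ge|\eta(t)-c(s)|-|y-c(s)|=t+o(t).\qedhere
$$
\end{proof}

\subsection{Proof of Theorem \ref{t:ball}}

If $k\notin\cO$ is a limit of thin targets, Lemma \ref{l:flat} gives $\dim D^+d_k\ge n-1$ on $\Sigma_k\setminus\cO$. So $k$ is thin by (P3).

Suppose now that every $k\in\partial B$ is thin. Let $\cK=\co\cO$ and fix $x\in B\setminus\cK$. In Steps 1--3 we prove that $x$ is round for $\cK$. Choose coordinates with $x=0$ and $\cO\subset\{y_n>0\}$. Let $U$ be the set of $v\in\Sp$ whose ray $\R_+v$ meets $\inter\cO$. Let $V$ be the set of $v\in\Sp$ whose ray meets $\cO$ and is tangent to $\partial\cO$ at the first contact point. The set $U$ is open and connected. The set $V$ is compact, because a transversal first contact is stable. It has measure zero, by Sard's theorem applied to the radial projection of $\partial\cO$. Call a cap $C$ \emph{admissible} if $\overline C\subset\{v_n>0\}$ and $\partial C\subset V$.

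\smallskip
\emph{Step 1: every $w\in U\setminus V$ lies in an admissible cap.}
For $z\in\R^{n-1}$ with $|z|\le1$, let $k(z)\in\partial B$ be the point in the direction $(z,\sqrt{1-|z|^2})$, and set $Z(z)=-D^+d_{k(z)}(0)$. This is the convex hull of the initial velocities of the minimizers from $0$ to $k(z)$. By (P1), such a velocity either belongs to $V$, or is the direction of $k(z)$ and its ray misses $\cO$. Hence $Z(z)\subset\{p_n\ge0\}$ and $w\notin Z(z)$. Also, $Z(z)=\{(z,0)\}$ when $|z|=1$.

Let $\pi$ be the projection onto $\R^{n-1}$. Put $G(z)=\pi Z(z)$ for $|z|\le1$ and $G(z)=\{z\}$ otherwise. The map $z\mapsto z-G(z)+\pi w$ is bounded and has nonempty convex values and a closed graph. By Kakutani's fixed point theorem, $\pi w\in G(z)$ for some $z$, and necessarily $|z|<1$. Thus $Z(z)$ meets the chord $[w,w']$, where $w'$ is the reflection of $w$ in $\{v_n=0\}$. It contains neither endpoint, so it meets $B_1$, and $0\in\Sigma_{k(z)}$.

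Lemma \ref{l:flat} now provides an open half-space which contains $w$, misses $Z(z)$, and cuts from $\Sp$ a cap $C$ with $\partial C\subset-D^*d_{k(z)}(0)$. Since $0$ is singular, all the minimizers touch $\cO$, so $\partial C\subset V$. The half-space cannot contain $w'$. The hemisphere $\{v_n\le0\}$ is connected, contains $w'$ and misses $\partial C$. Hence it misses $\overline C$, and $C$ is admissible.

\smallskip
\emph{Step 2: two admissible caps are nested or disjoint.}
Let $C$ be admissible, let $v\in\partial C$, and let $t_1v$ be the first contact point. We claim that
\begin{equation}\label{eq:conormal}
\nu(t_1v)\text{ is a unit normal to }\partial C\text{ in }\Sp\text{ at }v .
\end{equation}
We know that $\nu(t_1v)\perp v$. If \eqref{eq:conormal} fails, there is a smooth curve $v(s)$ in $\partial C$ with $v(0)=v$ and $\ip{\dot v(0)}{\nu(t_1v)}<0$. Near $(t_1,0)$, the set $\{(t,s)\ |\ tv(s)\in\partial\cO\}$ is then the graph of a $C^1$ function $s=\sigma(t)$. For small $s>0$ we have $t_1v(s)\in\inter\cO$. So the first contact time $t(s)$ of the ray of $v(s)$ is less than $t_1$, and it tends to $t_1$ as $s\to0^+$. This contact is tangential, hence $\sigma'(t(s))=0$. All small $s>0$ are therefore critical values of $\sigma$. This contradicts Sard's theorem in one variable and proves \eqref{eq:conormal}. Consequently, the boundaries of two admissible caps are tangent wherever they meet, and the assertion follows.

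\smallskip
\emph{Step 3: $x$ is round.}
Fix $w\in U\setminus V$. Since $V$ is compact, there is an admissible cap $C\ni w$ of largest radius. Suppose that $\partial C\cap U\ne\emptyset$. The entry time
$$
t_*(v)=\inf\{t>0\ |\ tv\in\inter\cO\}
$$
is upper semicontinuous on $U$. By Baire's theorem, its restriction to $\partial C\cap U$ has uncountably many points of continuity. On the other hand, admissible caps touching $C$ externally at different points are disjoint by Step 2, so only countably many points of $\partial C$ are touched in this way. Let $v$ be a point of continuity which is not one of them.

Take $w_j\in U\setminus(V\cup\overline C)$ with $w_j\to v$, and admissible caps $C_j\ni w_j$. These are disjoint from $C$, by Step 2 and maximality. Their radii tend to zero, since otherwise a limit cap would touch $C$ externally at $v$. As $n\ge3$, there is a unit vector $\zeta\perp v$ which is neither normal to $\partial C$ at $v$ nor equal to $\pm\nu(t_*(v)v)$. Choose $v_j\in\partial C_j$ at which a unit normal to $\partial C_j$ tends to $\zeta$. Along a subsequence, the first contact points of the rays of $v_j$ converge to a point $tv\in\partial\cO$ with $t\le t_*(v)$. By \eqref{eq:conormal}, $\nu(tv)=\pm\zeta$.

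The choice of $\zeta$ implies that $t<t_*(v)$, and that some curve $v(s)$ in $\partial C$ starting at $v$ satisfies $\ip{\dot v(0)}{\nu(tv)}<0$. Then $t_*(v(s))\le t$ for small $s>0$, which contradicts continuity at $v$.

Hence $\partial C\cap U=\emptyset$, and $U\subset C$ by connectedness. So $\cO$ lies in the convex cone over $\overline C$ and meets each of its generators. Therefore $x$ is round.

\smallskip
\emph{Step 4: $\cO$ is a ball.}
The map $A$ is continuous and injective on the connected open set $B\setminus\cK$, so its image is open. Rotating $A(x_0)$ slightly, we see that each $x_0\in B\setminus\cK$ crosses some $x_0'\in B\setminus\cK$. By Lemma \ref{l:cross},
$$
A(x)-A(x')=\lambda(x,x')(x-x')
$$
for $x$ near $x_0$ and $x'$ near $x_0'$, with $\lambda$ continuous. Sum this identity around a quadrilateral $x,x',y,y'$ with affinely independent vertices, where $x,y$ are near $x_0$ and $x',y'$ are near $x_0'$. Every linear relation between its four oriented sides has equal coefficients, so the four values of $\lambda$ agree. Such quadrilaterals are dense, hence $\lambda$ is constant.

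Thus $A(x)=\lambda x+q$, with constants $\lambda\ne0$ and $q\in\R^n$, near each point and therefore on all of $B\setminus\cK$. Every $\xi\in\Sp$ belongs to $L(x)$ for some $x\in B\setminus\cK$. Then $h(\xi)=\ip x\xi=(1-\ip q\xi)/\lambda$, so $\cK$ is a ball. Its boundary consists of extreme points, which lie in $\cO$. Since $\R^n\setminus\cO$ is connected, $\cO=\cK$. \qed

\subsection{Proof of Theorem \ref{t:structure} (i)}

A focal curve is $\cH^2$-null. Conversely, let $k$ be thin and set $\Sigma'=\Sigma_k\setminus\cO$, which is nonempty by (P5). By \eqref{eq:DT} and Lemma \ref{l:flat}, each $x\in\Sigma'$ is round and
\begin{equation}\label{eq:full}
D^*d_k(x)=T(x).
\end{equation}
So $D^+d_k(x)$ is an $(n-1)$-dimensional disc, and its element of least norm is $\cos\theta(x)\,e(x)$. This depends continuously on $x\in\Sigma'$. Hence the orbits in (P4) are $C^1$, and Lemma \ref{l:axial} applies to them. Along an orbit, $d_k$ has derivative $\cos^2\theta>0$.

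Next we show that
\begin{equation}\label{eq:disjoint}
L(x)\cap L(x')=\emptyset\qquad\text{for distinct }x,x'\in\Sigma'.
\end{equation}
Otherwise there is $y\in K(x)\cap K(x')$. By \eqref{eq:full} and (P2), the segments $[y,x]$ and $[y,x']$ are the final parts of minimizers from $k$. As $y\notin\Sigma_k$, they have the same direction. Then one of $x,x'$ is an interior point of a minimizer, which contradicts (P2).

By \eqref{eq:disjoint}, the closed caps $\overline{N(x)}$ and $\overline{N(x')}$ are disjoint or nested. If they are disjoint, they remain so while $x$, and then $x'$, moves along its orbit, because a first contact would violate \eqref{eq:disjoint}. The two limit hemispheres are then opposite, so one of them meets $N(k)$. This contradicts \eqref{eq:shadow} and \eqref{eq:DT}. We may therefore assume that $\overline{N(x)}\subset N(x')$. Along the orbit of $x$ the caps grow to a hemisphere, so at some time their boundary meets $L(x')$. By \eqref{eq:disjoint}, the orbit passes through $x'$.

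Thus, of any two points of $\Sigma'$, one lies on the orbit of the other. It follows that $\Sigma'$ is a single $C^1$ arc $c$, which we parametrize by the value of $d_k$. Let $u$ be a limit point of $c(s)$ as $s$ decreases to $m=\inf_{\Sigma'}d_k$.

We claim that $u\in\partial\cO$. If not, \eqref{eq:full} passes to the limit, so $u\in\Sigma'$ and $d_k(u)=m$. Take $u$ as the origin in \eqref{eq:Phi}, and write $e=e(u)$, $\theta=\theta(u)$. For small $\eps\in\,]0,\cos\theta[$, let $p=(\cos\theta+\eps)e$ and $y=y_k(p)$. Then $y\in\Sigma'$ by \eqref{eq:sing}, and $\Phi_k(p)>0$ because $p\notin D^+d_k(u)$. Together with the concavity of $d_k-|\cdot|^2/(2r)$, this yields
$$
(\cos\theta+\eps)\ip ey+\frac{|y|^2}r<d_k(y)-m\le\cos\theta\,\ip ey+\frac{|y|^2}{2r}.
$$
Hence $|y|^2/(2r)<-\eps\ip ey$, and $d_k(y)-m<(\cos\theta-\eps)\ip ey<0$. This contradicts the definition of $m$.

The nested closed caps $\overline{N(c(s))}$ have a common point $\xi$, and $\ip u\xi\ge h(\xi)$. So $u=\nu^{-1}(\xi)$ is the only limit point. By Lemma \ref{l:axial}(iii), $\Sigma'\cup\{u\}$ is a focal curve, and by (P5) it equals $\Sigma_k$. \qed

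\subsection{Proof of Theorem \ref{t:structure} (ii)}

Let $u_\pm=c_\pm(0)$ and $\omega=\omega_{c_+}$, and let $\delta_\pm,\ell_\pm$ be as in Lemma \ref{l:string}. Split $\partial\cO$ into $M_+$, $M_0$ and $M_-$ according to the sign of $\ip\nu\omega$. We first prove that
\begin{equation}\label{eq:sum}
\delta_++\delta_-=d(u_+,u_-)\qquad\text{on }\partial\cO .
\end{equation}
Each $y\in M_0$ is a limit, as $s\to\infty$, of points $y_s\in K(c_+(s))$. By Lemma \ref{l:string}(i),
$$
\delta_+(y_s)=|c_+(s)-y_s|-\ell_+(s)=|c_+(s)|-\ell_+(s)-\ip y\omega+o(1).
$$
Hence $\delta_++\ip\cdot\omega$ is constant on $M_0$, and likewise so is $\delta_--\ip\cdot\omega$. Thus $\delta_++\delta_-$ has a constant value $\Lambda$ on $M_0$. Projecting onto $\cO$ does not increase length, so some minimizer from $u_+$ to $u_-$ lies in $\partial\cO$. It crosses $M_0$, whence $d(u_+,u_-)=\Lambda$ and $\delta_++\delta_-\ge\Lambda$ everywhere.

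For $\eps>0$, the function $(1+\eps)\delta_++\delta_-$ has no local maximum in $M_+$. This is clear at $u_+$, and follows from Lemma \ref{l:string}(ii) elsewhere. So its maximum on $M_+\cup M_0$ is attained on $M_0$. Letting $\eps\to0$ and arguing symmetrically on $M_-$, we obtain \eqref{eq:sum}.

Let $k'=c_-(s)$ and $x=c_+(t)$ with $s,t>0$. By \eqref{eq:shadow}, $x\in S(k')$. Applying Lemma \ref{l:string}(i) twice, we get $d(k',x)=\ell_-(s)+\ell_+(t)+\Lambda$. The same lemma and \eqref{eq:sum} then give
\begin{equation}\label{eq:between}
d(k',y)+d(y,x)=d(k',x)\quad\text{if }y\in\partial\cO,\ \nu(y)\notin N(k')\cup N(x).
\end{equation}

Now fix $k=c_-(s_0)$ with $s_0>0$. For $y\in\partial\cO\setminus\{u_+\}$ with $\nu(y)\notin N(k)$, define
$$
W(y)=\begin{cases}
(c_+(t)-y)/|c_+(t)-y|&\text{if }y\in K(c_+(t)),\ t>0,\\
\omega&\text{if }y\in M_0,\\
(y-c_-(s))/|y-c_-(s)|&\text{if }y\in K(c_-(s)),\ s\ge s_0 .
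\end{cases}
$$
We claim that $W(y)\in D^*d_k(y)$. In the first case, \eqref{eq:between} shows that $[y,c_+(t)]$ is the final part of a minimizer from $k$. The second case follows by letting $t\to\infty$. In the third, by \eqref{eq:between}, a minimizer from $y$ to $c_+(1)$ prolongs to a minimizer both the segment $[c_-(s),y]$ and any minimizer from $k$ to $y$. So these two have the same final velocity, by (P1).

The first case also shows that $T(c_+(t))\subset D^*d_k(c_+(t))$. Hence $c_+\subset\Sigma_k$, the endpoint being included by letting $t\to0$.

Suppose that $z\in\Sigma_k\setminus(\cO\cup c_+)$. Each $p\in D^*d_k(z)$ has the form $(z-y)/|z-y|$, where $y\in K(z)$ is an interior point of a minimizer from $k$. Then $D^*d_k(y)=\{p\}$, so $y\ne u_+$. Also $\nu(y)\notin N(k)$, since otherwise the only minimizer from $k$ to $y$ would be a transversal segment. Therefore $p=W(y)$. If $y\in K(c_+(t))$, one of the singular points $z$ and $c_+(t)$ would be an interior point of a minimizer. So $y\in M_0\cup M_-$.

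We check that $\nu(y)$ is the unique minimum point of $\tau_{c_-}$ on $\overline{N(z)}\cap\overline{H_{c_-}}$. It belongs to this set. Let $\xi$ be a point of the set with $\tau_{c_-}(\xi)\le\tau_{c_-}(\nu(y))$. If $y\in K(c_-(s))$, then $\ip\cdot\xi\ge h(\xi)$ at both ends of the segment $[c_-(s),z]$, which contains $y$. If $y\in M_0$, then $y=z-|z-y|\omega$ and $\ip\omega\xi\le0$. In both cases $\ip y\xi\ge h(\xi)$, that is, $\xi=\nu(y)$.

So $y$, and hence $p$, is determined by $z$. This contradicts $z\in\Sigma_k$. Thus $\Sigma_k\setminus\cO\subset c_+$, and (P5) gives $\Sigma_k=c_+$. \qed

\subsection{Proof of Theorem \ref{t:two}}

Reparametrize the curves so that $\dot a=A(a)$ and $\dot b=A(b)$, and let $\tau_a,\tau_b$ refer to the new parameters. By \eqref{eq:size}, these still range over $[0,\infty[$. Define
$$
I=\{s>0\ |\ L(a(s))\cap H_b\ne\emptyset\}=\tau_a(H_a\cap H_b)\setminus\{0\}.
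$$
The set $H_a\cap H_b$ is nonempty and connected, and its closure meets $\partial H_a$. So $I$ is an unbounded open interval. Let $P$ be the open set of pairs $(s,t)$ of positive numbers for which $a(s)$ and $b(t)$ cross. Its section over $s$ is the interval
$$
P_s=\Big]\min_{L(a(s))}\tau_b,\ \max_{L(a(s))}\tau_b\Big[ .
$$
For $s\notin I$ it is empty. For $s\in I$ it is empty if and only if $L(a(s))=L(b(t))$ for some $t$, that is, if and only if $a(s)\in b$.

The open set $I'=\{s\in I\ |\ P_s\ne\emptyset\}$ is not empty. Otherwise $I=\{s>0\ |\ a(s)\in b\}$ would also be closed in $]0,\infty[$, which would give $a\subset b$ and hence $a=b$. Let $I_0$ be a component of $I'$. The set $P_0=\{(s,t)\in P\ |\ s\in I_0\}$ is open and connected. Denote its projection on the $t$-axis by $J_0$.

\smallskip
\emph{Step 1: both curves solve the same linear equation.}
On $P_0$ the vectors $\dot a(s)$ and $\dot b(t)$ are independent, and Lemma \ref{l:cross} gives
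\begin{equation}\label{eq:func}
\dot a(s)-\dot b(t)=\lambda(s,t)\,(a(s)-b(t)),\qquad\lambda\ne0 .
\end{equation}
We first deduce that the curves are smooth. Fix $(s_1,t_1)\in P_0$. By \eqref{eq:func}, $a(s_1)-b(t_1)$ is not parallel to $\dot b(t_1)$. So we can fix $t_2$ close to $t_1$ such that $a(s)-b(t_1)$ and $a(s)-b(t_2)$ are independent for $s$ near $s_1$. The identity
$$
\lambda(s,t_1)(a(s)-b(t_1))-\lambda(s,t_2)(a(s)-b(t_2))=\dot b(t_2)-\dot b(t_1)
$$
expresses $\lambda(s,t_1)$ as a smooth function of $a(s)$. Then \eqref{eq:func}, with $t=t_1$, is a smooth differential equation for $a$. Hence $a$ is $C^\infty$ on $I_0$. By symmetry $b$ is $C^\infty$ on $J_0$, and so $\lambda$ is $C^\infty$ on $P_0$.

Applying $\partial_s\partial_t$ to \eqref{eq:func}, we find
$$
0=\frac{\lambda_{st}}\lambda(\dot a-\dot b)+\lambda_t\dot a-\lambda_s\dot b .
$$
By independence, $\lambda_{st}=-\lambda\lambda_t=-\lambda\lambda_s$. So $\lambda_s=\lambda_t$, and both partial derivatives of $\kappa=\lambda_s+\lambda_t+\lambda^2$ vanish. Applying $\partial_s+\partial_t$ to \eqref{eq:func} gives $\ddot a-\ddot b=\kappa(a-b)$. Separating the variables, we find $q\in\R^n$ such that $a|_{I_0}$ and $b|_{J_0}$ both solve
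\begin{equation}\label{eq:ode}
\ddot x=\kappa x+q .
\end{equation}

\smallskip
\emph{Step 2: $I_0=I$.}
Let $\tilde a,\tilde b$ be the solutions of \eqref{eq:ode} on $\R$ which extend $a|_{I_0}$ and $b|_{J_0}$. By analyticity,
\begin{equation}\label{eq:wedge}
(\tilde a'(s)-\tilde b'(t))\wedge(\tilde a(s)-\tilde b(t))=0\qquad\forall s,t\in\R .
\end{equation}
Suppose that an endpoint $s_0$ of $I_0$ lies in $I$. Then $a(s_0)=b(t_0)$ for some $t_0>0$, and hence $\dot a(s_0)=\dot b(t_0)$. The intervals $P_s$ shrink to $t_0$ as $s\to s_0$, so $t_0\in\overline{J_0}$. Uniqueness for \eqref{eq:ode} gives $\tilde b(t_0+\cdot)=\tilde a(s_0+\cdot)$. Letting the two points in \eqref{eq:wedge} merge, we get $\tilde a''\wedge\tilde a'=0$. So $\tilde a$ and $\tilde b$ run along one straight line, which contradicts the independence of $\dot a$ and $\dot b$ on $P_0$.

Therefore $I_0=I$ and $P_0=P$. In particular, $a$ and $b$ do not meet outside $\cO$. By symmetry, $J_0$ is unbounded as well.

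\smallskip
\emph{Step 3: the ellipsoid.}
As $s\to\infty$ we have $|a|\to\infty$, while $|\dot a|/|a|$ stays away from zero by \eqref{eq:size}. This excludes $\kappa\le0$ in \eqref{eq:ode}. Write $\kappa=\beta^{-2}$ with $\beta>0$, and move the origin so that $q=0$. On $I$,
$$
a(s)=e^{s/\beta}v_++e^{-s/\beta}v_-,\qquad v_+\ne0,
$$
and the symmetric matrix
$$
Q=a\otimes a-\beta^2\dot a\otimes\dot a=2(v_+\otimes v_-+v_-\otimes v_+)
$$
is constant. For $\xi\in L(a(s))$ we have $h(\xi)=\ip a\xi$ and $\ip{\dot a}\xi=1$. Hence, with $M=Q+\beta^2\mathrm{Id}$,
\begin{equation}\label{eq:h2}
h(\xi)^2=\ip{M\xi}\xi
\end{equation}
on the connected open set $\Omega=\tau_a^{-1}(I)$, and by homogeneity on the cone over it.

For large $s$ and $\xi\in L(a(s))$, we have $h(\xi)=\beta+2e^{-s/\beta}\ip{v_-}\xi>0$. Fix such a $\xi$. If $\ip{M\xi}\zeta=0$, then $h(\xi+t\zeta)^2=h(\xi)^2+t^2\ip{M\zeta}\zeta$ for small $t$, and convexity of $h$ forces $\ip{M\zeta}\zeta\ge0$. So $M\ge0$. If $M\zeta=0$ with $\zeta\ne0$, then $Dh(\xi+t\zeta)=Dh(\xi)$ for small $t$, and the point $Dh(\xi)\in\partial\cO$ would have more than one unit normal. So $M$ is positive definite.

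Let $E$ be the ellipsoid with support function $\ip{M\xi}\xi^{1/2}$. By \eqref{eq:h2} and connectedness, this function equals $h$ on $\Omega$. Since $\Omega$ contains $H_a\cap H_b$ up to one point, (i) holds.

The same computation applies to $b$. It yields the same $Q$, because $\ip{Q\xi}\xi=h(\xi)^2-\beta^2$ on an open subset of $\Sp$. If $Q=0$, then $E$ is a ball and $v_-=0$, so $a|_I$ is radial, and likewise $b|_{J_0}$.

If $Q\ne0$, its range is the span of $v_+$ and $v_-$. It contains $\dot a$, and by symmetry $\dot b$, so it is a plane. The vectors $a(s)$ and $\beta\dot a(s)$ form a basis of this plane. From the first expression for $Q$, we see that $Q$ has signature $(1,1)$ on the plane and that $\ip{Q^{-1}a}a=1$ there. Hence $E$ has the form \eqref{eq:E} and $a|_I$ lies on \eqref{eq:hyp}. The same holds for $b|_{J_0}$, which proves (ii).

\smallskip
Finally, $E$ is determined by the values of $h$ on $\{s_1<\tau_a<\infty\}$ for any large $s_1$. So it depends on $a$ alone, and equally on $b$ alone. Suppose that $a',b'$ are opposite to $a,b$ and that $\omega_a\ne\omega_b$. Then the pairs $(a,b)$, $(a,b')$, $(a',b)$, $(a',b')$ all give the same $E$. The four corresponding intersections of hemispheres have a dense union in $\Sp$, so $\cO=E$. \qed

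\subsection{Proof of Theorem \ref{t:analytic}}

A compact analytic hypersurface contains no segment, so $\cO$ is strictly convex. We need two lemmas. The first is classical for $n=3$.

\begin{lemma}\label{l:ellipsoid}
The part of \eqref{eq:hyp} outside the interior of \eqref{eq:E} consists of four focal curves.
\end{lemma}

\begin{proof}
By symmetry it is enough to consider, for $s\ge0$,
$$
a(s)=\Big(\sqrt{\alpha_1^2-\beta^2}\cosh\frac s\beta,\ 0,\dots,0,\ \sqrt{\beta^2-\alpha_n^2}\sinh\frac s\beta\Big).
$$
A direct computation gives $\ip a\xi^2-h(\xi)^2=\beta^2(\ip{\dot a}\xi^2-1)$ for $\xi\in\Sp$. The speed $|\dot a|$ increases from a value less than $1$ to infinity. Hence $a(s)$ is outside the ellipsoid exactly for $s>s_*$, where $|\dot a(s_*)|=1$. For such $s$, the connected set $N(a)$ is one of the two caps $\{\pm\ip{\dot a}\xi>1\}$. The sign is $+$ because $\ip a{\dot a}>0$. So $a(s)$ is round with $A(a)=\dot a$, and Lemma \ref{l:axial}(iii) applies.
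\end{proof}

The second lemma continues a focal curve through infinity.

\begin{lemma}\label{l:opposite}
If $\cO$ is convex with analytic boundary, then every focal curve $c$ has an opposite one.
\end{lemma}

\begin{proof}
Let $u=c(0)$ and $M_+=\nu^{-1}(H_c)$, and let $\delta,\ell$ be as in Lemma \ref{l:string}. On $\partial\cO$, $\delta$ is the Riemannian distance from $u$. By Lemma \ref{l:string}(ii) and the first variation formula, every minimizing geodesic from $u$ to a point $y\in K(c(s))$ has final velocity $(y-c(s))/|y-c(s)|$. So it is unique. Points joined to $u$ by several minimizing geodesics are dense in the cut locus of $u$ \cite{Bi}. Hence the open set $M_+$ contains no cut point.

Let $\Sp'$ be the unit sphere of $T_u\partial\cO$, which is connected. Set $\gamma(r,\eta)=\exp_u(r\eta)$ for $(r,\eta)\in\R\times\Sp'$. Each geodesic $\gamma(\cdot,\eta)$ is minimizing until it first leaves $M_+$, so it does leave, at a time $r_0(\eta)$. For $0<r<r_0(\eta)$ we have
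\begin{equation}\label{eq:tangent}
c(s)=\gamma-m\gamma_r,\qquad s=\tau_c(\nu(\gamma)),\qquad m=|c(s)-\gamma|=r+\ell(s).
\end{equation}
Here $s$ is a $C^1$ function of $(r,\eta)$, by the implicit function theorem applied to $\ip{c(s)-\gamma}{\nu(\gamma)}=0$. As $r\to r_0(\eta)$ we have $s\to\infty$. Hence $m\to\infty$ and $\gamma_r(r_0(\eta),\eta)=-\omega_c$.

\smallskip
\emph{Jacobi fields.}
Differentiate \eqref{eq:tangent} in a direction $\zeta\in T_\eta\Sp'$, and let $Y=\partial_\zeta\gamma$ be the corresponding Jacobi field. Since $c(s)$ is round, $\dot c=-\cos\theta\,\gamma_r+\sin\theta\,\nu$. Projecting onto the orthogonal complement of $\gamma_r$ and $\nu$, we get $Y=m\nabla_rY$. Consequently, $Y$ is the parallel translate of $\zeta$ multiplied by a scalar $J(r,\eta)$ independent of $\zeta$, and $m=J/J_r$. By analyticity, $Y$ has this form for all $r$, with $J$ analytic on $\R\times\Sp'$.

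The sectional curvatures of $\partial\cO$ are nonnegative, so $J$ is concave in $r$ as long as it is positive. We have $J_r=1$ at $r=0$, while $J>0$ and $J_r=0$ at $r=r_0$. Being analytic, $J_r$ is therefore strictly decreasing up to the first positive zero $r_1(\eta)$ of $J$, and $r_0<r_1<\infty$. It follows that $r_0$ and $r_1$ are continuous.

\smallskip
\emph{The second curve.}
Where $J_r\ne0$, define
$$
\rho=r-J/J_r,\qquad F=\gamma+(\rho-r)\gamma_r .
$$
By the Gauss lemma,
\begin{equation}\label{eq:gauss}
\ip{dF}{\gamma_r}=d\rho .
\end{equation}
For $0<r<r_0$ we have $\rho=-\ell(s)$ and $F=c(s)$, so $dF\wedge d\rho=0$. After multiplication by $J_r^4$ this is an analytic identity on $\R\times\Sp'$. Hence it holds wherever $J_r\ne0$.

On $]r_0(\eta),r_1(\eta)]$ we have $\rho_r=JJ_{rr}/J_r^2\le0$, with finitely many zeros. So $\rho$ decreases strictly from $+\infty$ to $r_1(\eta)$. Let $\Lambda=\max r_1$. For $t\ge\Lambda$, the equation $\rho=t$ has a unique solution $r=R(t,\eta)$ in this interval, and $R$ is continuous. If $t>\Lambda$ is a regular value of $\rho$, the graph of $R(t,\cdot)$ is a connected submanifold, and $F$ is constant on it because $dF\wedge d\rho=0$. Regular values are dense, so for all $t\ge\Lambda$ the point
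$$
\tilde c(t)=F(R(t,\eta),\eta)=\gamma+(t-R)\gamma_r
$$
is independent of $\eta$.

Choosing $\eta$ with $r_1(\eta)=\Lambda$, we see that $\tilde c(\Lambda)\in\partial\cO$. For $t>\Lambda$ we have $t>R$, so $\tilde c(t)\notin\cO$ and $\gamma_r\in T(\tilde c(t))$. The curve $\tilde c$ is continuous, and fixing one $\eta$ shows that it is analytic except at finitely many $t$. Moreover, $\tilde c(t)/t\to-\omega_c$ as $t\to\infty$.

For $t>\Lambda$, consider the continuous map $\eta\mapsto\gamma_r(R(t,\eta),\eta)$ from $\Sp'$ to $T(\tilde c(t))$. It is locally injective, because a tangent direction determines its contact point and $\gamma$ is a local diffeomorphism where $J\ne0$. By invariance of domain and compactness, it is onto. For a dense set of $t$, \eqref{eq:gauss} then gives
$$
\ip{\tilde c'(t)}p=1\qquad\forall p\in T(\tilde c(t)).
$$
For such $t$ the point $\tilde c(t)$ is round, and $\tilde c'=e(\tilde c)/\cos\theta(\tilde c)$. By continuity, $\tilde c(t)$ is round for all $t>\Lambda$, and this equation holds off a finite set. Its right-hand side is continuous, so it holds for all $t>\Lambda$. By Lemma \ref{l:axial}(iii), $\tilde c$ is a focal curve, and it is opposite to $c$.
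\end{proof}

We now conclude the proof of Theorem \ref{t:analytic}. By Lemma \ref{l:opposite} and Theorem \ref{t:structure}(ii), every target on a focal curve is thin, and its singular set is any opposite curve. In particular, the opposite curve is unique.

Conversely, let $k$ be thin. Then $\Sigma_k$ is a focal curve $c_+$. Let $c_-$ be its opposite and take $x\in c_+\setminus\cO$, so that $\Sigma_x=c_-$. There are two different minimizers from $k$ to $x$. By convexity, each consists of a segment, a geodesic of $\partial\cO$, and another segment. Suppose that they left $k$ in the same direction. They would then agree until one of them leaves $\partial\cO$, and from that point the segment to $x$ is the only minimizer. So they would coincide. Hence their directions at $k$ differ, and $k\in\Sigma_x=c_-$ by (P2).

It remains to count. Focal curves come in opposite pairs. If there are more than two, then two of them are not opposite. By Theorem \ref{t:two} and analytic continuation, $\cO$ is then a ball or an ellipsoid \eqref{eq:E}. For a ball, every exterior radial half-line is a focal curve. The ellipsoid has the four curves of Lemma \ref{l:ellipsoid}. Any further focal curve would eventually lie on \eqref{eq:hyp}, by Theorem \ref{t:two}(ii). It would thus share an unbounded arc with one of the four, which the same theorem forbids. \qed

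\appendix

\section{Proof of Proposition \ref{p:examples}}

An analytic (respectively, $C^\infty$) function on $\Sp$ which is $C^2$-close to $1$ is the support function of a strictly convex body with analytic (respectively, $C^\infty$) boundary. Below, $\eps>0$ is small and $e_1,\dots,e_n$ is the standard basis.

\smallskip
(i) Let $h(\xi)=1+\eps\sum_{i=1}^n\xi_i^{2i}$, and suppose that $c$ is a focal curve. On every circle contained in some $L(c(s))$, the function $h$ is a trigonometric polynomial of degree at most one. Letting $s\to\infty$, the same holds on a great circle contained in $\partial H_c$. However, on a great circle $h$ has degree $2i$, where $i$ is the largest index such that $\xi_i$ does not vanish identically on it. So there is no focal curve and, by Theorem \ref{t:structure}(i), no thin target.

\smallskip
(ii) Set
$$
w(\sigma)=e_3+\eps(\sigma^2e_1+\sigma^3e_2),\qquad v=w-\sigma w',\qquad c=w/\sigma .
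$$
Then $c$ is a twisted cubic and $c'=-v/\sigma^2$. For $\xi\in\Sp$, the function $\sigma\mapsto\sigma-\ip{v(\sigma)}\xi$ has positive derivative on $[-2,2]$ and a unique zero $\hat\sigma(\xi)$ there. This zero is analytic in $(\xi,\eps)$, and its range in $\xi$ is an interval $[\sigma_-,\sigma_+]$ with $\sigma_-<0<\sigma_+$. Let $\cO$ have support function
$$
h(\xi)=1+\ip{w'(\hat\sigma(\xi))}\xi .
$$
For $\sigma\in\,]\sigma_-,\sigma_+[$ with $\sigma\ne0$, the level set $\{\hat\sigma=\sigma\}$ is the round sphere $\{\ip{v(\sigma)}\xi=\sigma\}$. On it, $\ip{c(\sigma)}\xi=h(\xi)$. The point $c(\sigma)$ thus lies on several supporting hyperplanes, so it is outside $\cO$. It is round, with $A(c(\sigma))=v(\sigma)/\sigma$.

As $\sigma\to\sigma_\pm$ we have $|A(c(\sigma))|\to1$, so $c(\sigma_\pm)\in\partial\cO$. When $\sigma$ moves from $\sigma_\pm$ towards $0$, the velocity of $c$ is a positive multiple of $A(c)$ and $|c|\to\infty$. By Lemma \ref{l:axial}(iii), we obtain two focal curves. They are not planar, so by Theorem \ref{t:two}(ii) the obstacle is neither a ball nor an ellipsoid \eqref{eq:E}. By Theorem \ref{t:analytic}, there are no other focal curves.

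\smallskip
(iii) Let $\omega_1,\omega_2,\omega_3\in\Sp$ have sum zero. Let $\chi\ge0$ be a smooth function with $\chi(1)>0$ and $\chi(t)=0$ for $t\le\cos(\pi/9)$. Let $\cO$ and $\cO_i$ have support functions
$$
1+\eps\sum_{j=1}^3\chi(\ip\xi{\omega_j})\qquad\text{and}\qquad1+\eps\chi(\ip\xi{\omega_i}).
$$
Take $k_i=-R\omega_i$ with $R$ large. For $j\ne i$, we have $\ip{k_i}\xi\ge R\cos(4\pi/9)$ on the support of the $j$-th term. Hence $\co(\cO\cup\{k_i\})=\co(\cO_i\cup\{k_i\})$, and the two obstacles cast the same shadow from $k_i$.

For either obstacle, a minimizer from $k_i$ to a point of the shadow touches the boundary only where $\nu\notin N(k_i)$. So it avoids the interior of the common convex hull, and is admissible for the other obstacle. The two distance functions therefore agree in the shadow, and have the same singular set. Since $\cO_i$ is a body of revolution about $\R\omega_i$, Theorem \ref{t:structure}(ii) shows that this set is a half-line with direction $\omega_i$. Finally, $\partial\cO$ contains an open piece of $\Sp$ but differs from $\Sp$, so $\cO$ is not an ellipsoid. \qed

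\end{document}
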